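\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[equation]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vk}{\mathbf{k}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vy}{\mathbf{y}}
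\newcommand{\one}{\mathbf{1}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\be}{\bm{\beta}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\title{Almost-Linear Time Multivariate Interpolation\\ with Preprocessing and a Degree Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\F$ be a field, let $\al_1,\ldots,\al_n\in\F^m$ be distinct points, and let $N=d^m$. We study the problem of finding a polynomial of individual degree less than $d$ with prescribed values at these points. For finite $\F$, $n=N$ and $d=\omega(1)$, Mohapatra recently solved it in near-quadratic time. We show that the quadratic cost has to be paid only once for each point set, provided that the degree bound has a small margin. By this we mean that either all value vectors can already be interpolated with individual degree less than $(1-\varepsilon)d$, or no nonzero polynomial of individual degree less than $(1+\varepsilon)d$ vanishes at all the points. For $d=\omega(1)$ and $\varepsilon=d^{-o(1)}$, a Las Vegas preprocessing of the points takes $N(n+N)^{1+o(1)}$ field operations. After it, each instance is solved deterministically in $(n+N)^{1+o(1)}$ operations. The result holds over every field, for any number of variables, and with no further assumption on the points. In particular, if the Vandermonde matrix is nonsingular, then after preprocessing an interpolant of individual degree less than $(1+\varepsilon)d$ costs $N^{1+o(1)}$ operations.

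\medskip
The main step adds one random coordinate to the points. This connects any point set that admits interpolation to a univariate problem through logarithmically many small changes of monomial support. The same step gives linear circuits of size $(n+N)^{1+o(1)}$ for multipoint evaluation at any fixed points, over every field, whenever $d=\omega(1)$.
\end{abstract}

\section{Introduction}

If a matrix of order $N$ can be applied to a vector in almost-linear time, then Wiedemann's method~\cite{W86} solves the associated linear system in about $N^2$ operations. For a few structured families, solving the system is no more expensive than the product. The standard example is univariate interpolation, which takes near-linear time, as does univariate multipoint evaluation~\cite{BM74}.

In \emph{multivariate interpolation} we are given a set $S=\{\al_1,\ldots,\al_n\}\subseteq\F^m$, values $\be\in\F^n$ and a degree bound $d\ge2$. We seek $f\in\F[y_1,\ldots,y_m]$ of individual degree less than $d$ with $f(\al_i)=\beta_i$ for all $i$, if there is one. Put $N=d^m$. The problem is the linear system $V_df=\be$, where $V_d$ is the $n\times N$ \emph{multivariate Vandermonde matrix} of $S$. Running times count field operations.

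Over finite fields, products with $V_d$ take almost-linear time when $d=\omega(1)$~\cite{KU11,BGKM23,BGGKU24}. Mohapatra~\cite{Moh26} combined this with Wiedemann's method to interpolate in $N^{2+o(1)}\operatorname{poly}(m,d,\log|\F|)$ time for $n=N$. A gap between $N$ and $N^2$ therefore separates evaluation from interpolation. That paper raises the question of whether the univariate reduction from interpolation to evaluation has a multivariate counterpart. It points out that the usual recursion breaks down without Euclidean division.

We study this gap when the points are known before the values, as happens when they are the coordinates of a code or a fixed set of sampling locations. The points may be preprocessed, and the result is a \emph{linear circuit} that maps values to coefficients. Near-linear circuits are known for sufficiently generic points in a fixed number of variables~\cite{NRS20,HL21a}. For an arbitrary point set with nonsingular $V_d$, the best bound we know of is $N^{3/2+o(1)}$, and it comes from general black-box linear algebra~\cite{EGGSV06,EGGSV07}.

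We close the gap in this model whenever the degree bound leaves a little room. For $0<\varepsilon\le1/2$, say that $S$ has \emph{margin $\varepsilon$ at degree $d$} if one of the following holds.
\begin{enumerate}
\item[(U)] Every function on $S$ agrees with a polynomial of individual degree less than $(1-\varepsilon)d$.
\item[(O)] No nonzero polynomial of individual degree less than $(1+\varepsilon)d$ vanishes on $S$.
\end{enumerate}
The system is underdetermined in the first case and overdetermined in the second. Each condition asks that a single Vandermonde matrix have full rank. Nothing is required of the projections of $S$ or of its subsets.

\begin{theorem}[Informal]\label{thm:main}
Let $\F$ be any field and $m$ any positive integer. Let $d=\omega(1)$ and $\varepsilon=d^{-o(1)}$, and suppose that $S$ has margin $\varepsilon$ at degree $d$. A Las Vegas algorithm preprocesses $S$ in expected time $N(n+N)^{1+o(1)}$. Afterwards, given any $\be\in\F^n$, a deterministic algorithm finds an interpolant of individual degree less than $d$, or reports that none exists, in time
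\[
(n+N)^{1+o(1)}.
\]
\end{theorem}

Every finite set satisfies (U) once $d$ slightly exceeds the least degree bound that suffices for all value vectors. So the theorem gives an approximation to that bound for \emph{every} point set, in time almost linear in the length of the output. This includes the nonsingular case of~\cite{Moh26}.

\begin{theorem}[Informal]\label{thm:slack}
Suppose that $V_d$ has full row rank, and let $0<\varepsilon\le1$. There is a linear circuit of size $(C/\varepsilon)^m\,\tO(N)$, with $C$ an absolute constant, that maps every $\be$ to an interpolant of individual degree less than $(1+\varepsilon)d$. It can be built in expected time $(C/\varepsilon)^m\,\tO(N^2)$.
\end{theorem}

For fixed $m$ and $\varepsilon$ the size is $\tO(N)$. Our method also applies to evaluation, where no rank condition is needed.

\begin{theorem}[Informal]\label{thm:evalinf}
Let $d=\omega(1)$. For every field, every $m$ and every set of $n$ points in $\F^m$, the matrices $V_d$ and $V_d^{\top}$ have linear circuits of size $(n+N)^{1+o(1)}$. They can be built in expected time $N(n+N)^{1+o(1)}$.
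\end{theorem}

The formal statements are Theorems~\ref{thm:under}, \ref{thm:eval} and~\ref{thm:over}, and Corollary~\ref{cor:slack}. Two limitations should be kept in mind. The preprocessing is near-quadratic, so a single instance is not solved faster than in~\cite{Moh26}. We also do not obtain an almost-linear circuit for the exact inverse of a square matrix $V_d$, which has no margin.

\section{Proof Overview}

Call a box of monomials \emph{spanning} for $S$ if every function on $S$ is a linear combination of those monomials. Given a spanning box, we can move a polynomial close to it without changing its values on $S$. We cut the support of $f$ into tiles and write $f=\sum_{\vt}\vy^{\vt}f_{\vt}$, with each $f_{\vt}$ supported on the tile at the origin. We then replace each $\vy^{\vt}$ by a precomputed polynomial in the spanning box that has the same values. The result exceeds the box by at most one tile in each direction, and the cost is one multiplication for each tile. This is a form of the \emph{reshaping} of Neiger, Rosenkilde and Solomatov~\cite{NRS20}.

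\paragraph{Underdetermined system.}
One would like to interpolate in a single variable and then reshape the resulting long, thin box into a cube, halving one side and doubling another at each step. This needs all the intermediate boxes to be spanning, which is a genericity condition. It fails even for a $d\times d$ grid, where the powers of $y_1$ span only $d$ dimensions.

We remove the condition by giving each point an additional random coordinate $z$ and starting from a polynomial in $z$ alone. Suppose that a spanning cube is the union of $T$ translates of a smaller box $P$. A Laplace expansion splits $S$ into $T$ parts, each of which is spanned by $P$. If $z$ took a different constant value on each part, the products of $P$ with $1,z,\ldots,z^{T-1}$ would span $S$. Hence they span $S$ for a random $z$ as well. The partition is never computed, and one random choice serves for all the intermediate boxes. After $O(\log N)$ reshaping steps, $z$ has disappeared and the degrees are below $4d$. A last step with tiles of side $\varepsilon d$ brings them below $d$.

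\paragraph{Evaluation.}
Run backwards, the same chain evaluates a polynomial on any set for which its box is spanning. To handle an arbitrary set, we pass a random line through each point and recover the value there from values at other points of the line. The number of points needed on each line is about the total degree. We first make that degree $N^{o(1)}$ by introducing more variables.

\paragraph{Overdetermined system.}
Under (O), the coefficient of $\vy^{\vt}$ in a polynomial of individual degree less than $(1+\varepsilon)d$ is a weighted sum of its values on $S$. We apply this to $\vy^{\vq}f$ for all $\vq$ in a tile of side $\varepsilon d$. One weight vector then yields a whole tile of coefficients of $f$ through one transposed multipoint evaluation.

\paragraph{Preprocessing.}
The constants in these circuits come from a small number of ordinary interpolation problems and their transposes. We solve each by Wiedemann's method, applied to a multilevel Hankel matrix of power sums. This uses only polynomial multiplication, so it works over every field and does not depend on the circuits being built.

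\section{Related Work}

\noindent\textbf{Interpolation without preprocessing.}
Grids and their lower subsets admit near-linear algorithms~\cite{Pan94,HS13}. For unstructured points and fixed $m$, the matrix $V_d$ has displacement rank $O(N/d)$. Structured solvers~\cite{BJS08,BJMS17} then take $\tO(N^{\omega-(\omega-1)/m})$ operations, where $\omega$ is the exponent of matrix multiplication; see~\cite{KN26} for deterministic structured solvers. For growing $m$, the best bound we know of is the near-quadratic one of~\cite{Moh26}.

\medskip
\noindent\textbf{Preprocessed points.}
The closest works are~\cite{NRS20} and~\cite{HL21a}. Neiger, Rosenkilde and Solomatov~\cite{NRS20} interpolate in quasi-linear time in two variables, with a constant-factor loss in one degree, under a genericity condition that they call balancedness. Van der Hoeven and Lecerf~\cite{HL21a} obtain quasi-linear evaluation and interpolation for sufficiently generic points in fixed dimension. They later removed the genericity assumption for \emph{evaluation}, first in two variables~\cite{HL21b} and then in any fixed dimension~\cite{HL23}. We remove it for interpolation, bring the loss in degree down to $1+\varepsilon$, and let the dimension grow. For fixed $m$, Theorem~\ref{thm:evalinf} does not improve on~\cite{HL23}. For growing $m$, the earlier almost-linear evaluation algorithms over finite fields are either non-algebraic~\cite{KU11,BGGKU24} or restricted to small characteristic~\cite{U08,BGKM23}. Unlike ours, they need no preprocessing.

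\medskip
\noindent\textbf{Black-box methods.}
After preprocessing, the block projections of Eberly, Giesbrecht, Giorgi, Storjohann and Villard~\cite{EGGSV06,EGGSV07} apply the inverse of a nonsingular matrix using $\tO(\sqrt N)$ products with the matrix and its transpose and $\tO(N^{3/2})$ further operations. This gives the bound $N^{3/2+o(1)}$ quoted above, and it needs no margin.

\medskip
\noindent\textbf{Other ingredients.}
Recovering all coefficients with one set of quadrature weights that is exact for twice the degree is a standard idea. Kircheis and Potts~\cite{KP23} use it to invert nonequispaced Fourier transforms. The identity in Theorem~\ref{thm:over} is a tiled version, in which the factor $2$ becomes $1+\varepsilon$. Partitioning a basis by Laplace expansion is a classical exchange argument (see~\cite{Gre73}). Random lines come from random self-reducibility~\cite{BF90}, and restriction to curves is also central to~\cite{BGKM23,BGGKU24}. The link between Vandermonde and multilevel Hankel matrices is well known~\cite{MP00}, and inconsistency certificates for black-box systems are studied in~\cite{GLS98}.

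\section{Organization}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:one} gives the solver used in preprocessing, and Sections~\ref{sec:reshape} and~\ref{sec:aux} develop reshaping and the auxiliary coordinate. Sections~\ref{sec:under}, \ref{sec:eval} and~\ref{sec:over} treat underdetermined systems, evaluation and overdetermined systems.

\section{Preliminaries and Notation}\label{sec:prelim}

Logarithms are to base $2$, and $\tO$ hides polylogarithmic factors. The letter $C$ denotes an absolute constant that may change between statements. All constants implied by $O$ and $\tO$ are absolute. Since $d\ge2$, we have $m\le\log N$.

\paragraph{Boxes.}
For a vector $\vb=(b_1,\ldots,b_r)$ of positive integers, let
\[
[\vb]=\{\ve\in\N^r: 0\le e_i<b_i\text{ for all }i\},\qquad |\vb|=b_1\cdots b_r .
\]
Let $\cP(\vb)$ be the span of the monomials $\vy^{\ve}$ with $\ve\in[\vb]$, and write $\one=(1,\ldots,1)$. For a list $S$ of $n$ points in $\F^r$, let $V_{\vb}(S)=(\al_i^{\ve})_{i\le n,\,\ve\in[\vb]}$. Thus $V_d=V_{d\one}(S)$. We call $\vb$ \emph{spanning} for $S$ if $V_{\vb}(S)$ has rank $n$. Enlarging a spanning box keeps it spanning. The matrix $V_{\vb}(S)$ can be written down with one multiplication per entry.

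\paragraph{Linear circuits.}
Each gate of a linear circuit computes $au+bv$, where $a,b\in\F$ are constants and $u,v$ are inputs or earlier gates. The size is the number of gates. We use three standard facts. In each case the circuit can be built in time near-linear in its size.
\begin{enumerate}
\item Multiplication by a fixed polynomial has size $\tO(v)$ if the product is supported in a box of volume $v$. This follows from Kronecker substitution and~\cite{CK91}.
\item Univariate evaluation and interpolation, with degree $O(v)$ and at most $v$ fixed distinct nodes, have size $\tO(v)$~\cite[Chapter~10]{GG03}.
\item If an $n\times v$ matrix has a circuit of size $s$, then its transpose has one of size $O(s+n+v)$~\cite[Theorem~13.20]{BCS97}.
\end{enumerate}

\paragraph{Random choices.}
Random elements are drawn independently and uniformly from a finite set $\Gamma\subseteq\F\setminus\{0\}$. By the Schwartz--Zippel lemma~\cite{Sch80,Zip79}, a nonzero polynomial of total degree $\delta$ vanishes with probability at most $\delta/|\Gamma|$ when its variables are drawn independently from sets of size $|\Gamma|$. All the failure probabilities below are at most $(n+N)^{O(1)}/|\Gamma|$. We fix $|\Gamma|=(n+N)^{O(1)}$ large enough that every randomized attempt succeeds with probability at least $1/2$.

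If $\F$ is a finite field that is too small, we work in an extension $\mathbb E$ of degree $O(\log(n+N))$. This does not change any rank. Let $\pi:\mathbb E\to\F$ be an $\F$-linear map with $\pi(1)=1$. A circuit over $\mathbb E$ for a matrix $G$ gives a circuit over $\F$ for the entrywise image $\pi(G)$, larger by a factor $O(\log^2(n+N))$. The matrix $V_d$ has entries in $\F$. So if $G$ equals $V_d$, or is a left or right inverse of it, then the same holds for $\pi(G)$. We therefore assume from now on that $\F$ is large enough.

\paragraph{Black-box systems.}
We use the following form of Wiedemann's method, which is valid over any sufficiently large field.

\begin{proposition}[\cite{W86,KS91}]\label{prop:ks}
Let $A\in\F^{v\times v}$, possibly singular, be given by a matrix-vector product of cost $\mu$. There is a randomized algorithm that takes a vector $\vu$, runs in time $\tO(v(\mu+v))$, and either solves $A\mathbf x=\vu$ or reports failure. If $\vu\in\im A$, it fails with probability $O(v^2)/|\Gamma|$.
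\end{proposition}

\section{Main Results}

\subsection{Solving one system over any field}\label{sec:one}

\begin{lemma}\label{lem:one}
Let $S$ be a list of $n$ points in $\F^r$, and let $W=V_{\vb}(S)$ and $v=|\vb|$. There are Las Vegas algorithms for the following tasks, each with expected running time $2^{O(r)}\tO((n+v)v)$.
\begin{enumerate}
\item Given $\be\in\F^n$, find $h$ with $Wh=\be$, or report that there is none.
\item Given $\bm\sigma\in\im W^{\top}$, find $\vw$ with $W^{\top}\vw=\bm\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_n)$ at random and put $H=W^{\top}\Lambda W$. Let $W_0$ consist of a basis of the columns of $W$. By the Cauchy--Binet formula,
\[
\det(W_0^{\top}\Lambda W_0)=\sum_{|I|=\rank W}\det(W_{0,I})^2\prod_{i\in I}\lambda_i ,
\]
where $W_{0,I}$ consists of the rows of $W_0$ indexed by $I$. This is a nonzero polynomial in the $\lambda_i$ of degree at most $v$. Hence, except with probability $v/|\Gamma|$, we have $\rank H=\rank W$, and then
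\[
\ker H=\ker W,\qquad \im H=\im W^{\top}.
\]
Assume this. All the systems in $H$ below are then consistent, and we solve them by Proposition~\ref{prop:ks}.

For the second task, solve $Hh=\bm\sigma$ and return $\vw=\Lambda Wh$.

For the first task, solve $Hh=W^{\top}\Lambda\be$ and put $\bm\rho=\be-Wh$, so that $W^{\top}\Lambda\bm\rho=0$. If $\be=Wh_0$ for some $h_0$, then $h-h_0\in\ker H=\ker W$, so $\bm\rho=0$ and $h$ is a solution. If $\bm\rho\ne0$, choose a random $\vu\in\Gamma^n$, solve $Hh'=W^{\top}\Lambda\vu$, and put $\vw=\Lambda(\vu-Wh')$. Then $W^{\top}\vw=0$ and
\[
\vw^{\top}\be=\vw^{\top}\bm\rho=\vu^{\top}\Lambda\bm\rho .
\]
Since $\Lambda\bm\rho\ne0$, this is nonzero except with probability $1/|\Gamma|$. Such a $\vw$ proves that the system is inconsistent.

We check every solution or certificate directly against $W$, and start again if a check or a call to Proposition~\ref{prop:ks} fails. So the output is always correct.

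\paragraph{Time complexity.}
The $(\ve,\ve')$ entry of $H$ is $s_{\ve+\ve'}$, where $s_{\ve}=\sum_i\lambda_i\al_i^{\ve}$. Direct summation gives $s_{\ve}$ for all $\ve\in[2\vb-\one]$ in $O(2^rnv)$ operations. The entries of $Hh$ occur among the coefficients of
\[
\Bigl(\sum_{\ve}s_{\ve}\vy^{\ve}\Bigr)\Bigl(\sum_{\ve'}h_{\ve'}\vy^{\vb-\one-\ve'}\Bigr),
\]
which is supported in a box of volume at most $3^rv$. Thus Proposition~\ref{prop:ks} applies with $\mu=\tO(3^rv)$. An attempt also uses $O(1)$ products with $W$ or $W^{\top}$, at a cost of $O(nv)$ each. The expected number of attempts is $O(1)$.
\end{proof}

For $n=N$ and $d=\omega(1)$, the lemma already extends the randomized near-quadratic bound of~\cite{Moh26} to all fields, since $2^{O(m)}=N^{o(1)}$.

\subsection{Reshaping}\label{sec:reshape}

For vectors $\va,\vk$ of $r$ positive integers, define the set of \emph{tile corners}
\[
\mathcal T(\va,\vk)=\{(j_1k_1,\ldots,j_rk_r):0\le j_i<\lceil a_i/k_i\rceil\}.
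\]

\begin{lemma}\label{lem:reshape}
Let $S$ be a list of points in $\F^r$. Suppose that for every $\vt\in\mathcal T(\va,\vk)$ we are given $h_{\vt}\in\cP(\vb)$ that agrees with $\vy^{\vt}$ on $S$. Then there is a linear circuit of size
\[
|\mathcal T(\va,\vk)|\cdot\tO(|\vb+\vk-\one|)
\]
that maps every $f\in\cP(\va)$ to a polynomial in $\cP(\vb+\vk-\one)$ that agrees with $f$ on $S$. It can be built within the same bound. If $\vb$ is spanning for $S$, then the polynomials $h_{\vt}$ exist.
\end{lemma}

\begin{proof}
The translates $\vt+[\vk]$ are disjoint and cover $[\va]$. Regrouping the coefficients of $f$ therefore gives $f=\sum_{\vt}\vy^{\vt}f_{\vt}$ with $f_{\vt}\in\cP(\vk)$. The circuit outputs $\sum_{\vt}h_{\vt}f_{\vt}$. This polynomial agrees with $f$ on $S$. Each summand lies in $\cP(\vb+\vk-\one)$ and is obtained by one multiplication by a fixed polynomial. The last assertion is the definition of spanning.
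\end{proof}

\subsection{An auxiliary coordinate}\label{sec:aux}

Let $\vb=(b_1,\ldots,b_r)$ consist of powers of two, and write $v=|\vb|=2^{\ell}$ with $\ell\ge1$. Fix a sequence of boxes in $r+1$ variables $(\vy,z)$,
\begin{equation}\label{eq:chain}
\vc_0=(1,\ldots,1,v),\quad \vc_1,\quad\ldots,\quad \vc_{\ell}=(b_1,\ldots,b_r,1),
\end{equation}
in which each box is obtained from the previous one by halving the last side and doubling one of the others. All these boxes have volume $v$. The next lemma takes the place of a genericity assumption.

\begin{lemma}\label{lem:aux}
Suppose that $\vb$ is spanning for $S=(\al_1,\ldots,\al_n)$. Choose $z_1,\ldots,z_n\in\Gamma$ at random, and let $\widehat S$ be the list of points $(\al_i,z_i)\in\F^{r+1}$. With probability at least $1-(\ell+1)v^2/|\Gamma|$, every box in~\eqref{eq:chain} is spanning for $\widehat S$.
\end{lemma}

\begin{proof}
We may assume $|\Gamma|\ge v$. Fix $j$ and write $\vc_j=(\vp,T)$. Each $p_i$ divides $b_i$, and $T|\vp|=v$. So $[\vb]$ is the disjoint union of $T$ translates $\vt_s+[\vp]$, for $s=1,\ldots,T$.

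Choose $n$ columns of $V_{\vb}(S)$ that form a nonsingular matrix, and let $J_s$ be the set of chosen columns that lie in $\vt_s+[\vp]$. Expand the determinant along the column groups $J_1,\ldots,J_T$. It becomes a signed sum, over the partitions $S=S_1\sqcup\cdots\sqcup S_T$ with $|S_s|=|J_s|$, of the products
\[
\prod_{s=1}^{T}\det\bigl(\al^{\ve}\bigr)_{\al\in S_s,\ \ve\in J_s}.
\]
An empty determinant equals $1$. At least one of these products is nonzero, and we fix the corresponding partition. For each $s$, the matrix
\[
\bigl(\al^{\ve}\bigr)_{\al\in S_s,\ \ve\in\vt_s+[\vp]}
=\operatorname{diag}\bigl(\al^{\vt_s}\bigr)_{\al\in S_s}\cdot V_{\vp}(S_s)
\]
then has full row rank. Hence so does $V_{\vp}(S_s)$. That is, $\vp$ is spanning for each $S_s$.

Take distinct $\gamma_1,\ldots,\gamma_T\in\Gamma$, and consider the special choice $z_i=\gamma_s$ for $\al_i\in S_s$. Let $L_1(z),\ldots,L_T(z)$ be the Lagrange polynomials for these nodes, each of degree less than $T$. Given a function on $S$, choose $f_s\in\cP(\vp)$ that agrees with it on $S_s$. The polynomial $\sum_sL_s(z)f_s(\vy)$ lies in $\cP(\vc_j)$ and takes the given values on $\widehat S$. Thus $\vc_j$ is spanning for this choice of the $z_i$.

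It follows that some $n\times n$ minor of $V_{\vc_j}(\widehat S)$ is nonzero as a polynomial in $z_1,\ldots,z_n$. Its total degree is at most $n(T-1)\le v^2$. The Schwartz--Zippel lemma and a union bound over $j$ complete the proof.
\end{proof}

\begin{proposition}\label{prop:convert}
Let $\vb$ and $v=2^\ell$ be as above, and let $S$ be a list of $n\le v$ points in $\F^r$. There is a randomized procedure, with expected running time $2^{O(r)}\tO(v^2)$, that either reports failure or returns two linear circuits of size $2^{O(r)}\tO(v)$:
\begin{enumerate}
\item one that maps each $\be\in\F^n$ to a polynomial in $\cP(2\vb)$ with values $\be$ on $S$;
\item one that maps each $f\in\cP(\vb)$ to its values on $S$.
\end{enumerate}
The returned circuits are always correct. If $\vb$ is spanning for $S$, the procedure fails with probability at most $(\ell+1)v^2/|\Gamma|$.
\end{proposition}

\begin{proof}
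The procedure is Algorithm~\ref{alg:convert}.

\begin{algorithm}[H]
\caption{Circuits between values and coefficients}\label{alg:convert}
\textbf{Input:} a list $S$ of $n\le v$ points and the boxes~\eqref{eq:chain}\\
\textbf{Output:} circuits $\mathsf{Int}$ and $\mathsf{Eval}$, or failure
\begin{algorithmic}[1]
\State Choose random $z_1,\ldots,z_n$ and form $\widehat S$. Report failure if two of the $z_i$ are equal.
\For{each ordered pair $(j,j')$ with $0\le j,j'\le\ell$ and $|j-j'|=1$}
  \For{each $\vt\in\mathcal T(2\vc_j,\vc_{j'})$}
    \State By Lemma~\ref{lem:one}, find $h_{\vt}\in\cP(\vc_{j'})$ that agrees with $(\vy,z)^{\vt}$ on $\widehat S$.
    \State Report failure if there is none.
  \EndFor
  \State Let $R_{j\to j'}$ be the circuit of Lemma~\ref{lem:reshape} on $\widehat S$, with $(\va,\vb,\vk)$ set to $(2\vc_j,\vc_{j'},\vc_{j'})$.
\EndFor
\State $\mathsf{Int}$: interpolate in $z$ at $z_1,\ldots,z_n$, then apply $R_{0\to1},\ldots,R_{\ell-1\to\ell}$.
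\State $\mathsf{Eval}$: apply $R_{\ell\to\ell-1},\ldots,R_{1\to0}$, then evaluate at $z_1,\ldots,z_n$.
\end{algorithmic}
\end{algorithm}

\paragraph{Proof of correctness.}
The circuit $R_{j\to j'}$ maps $\cP(2\vc_j)$ into $\cP(2\vc_{j'}-\one)\subseteq\cP(2\vc_{j'})$ and preserves values on $\widehat S$. So these circuits can be composed, and the excess in the degrees does not accumulate.

The first stage of $\mathsf{Int}$ gives a polynomial in $z$ of degree less than $n\le v$. It lies in $\cP(2\vc_0)$ and has values $\be$ on $\widehat S$. The final polynomial has the same values and lies in $\cP(2\vc_\ell-\one)$. The last side of that box is $1$, so the polynomial does not involve $z$. It is therefore an element of $\cP(2\vb)$ with values $\be$ on $S$.

An input $f\in\cP(\vb)$ of $\mathsf{Eval}$ can be viewed as an element of $\cP(2\vc_\ell)$. Reshaping takes it into $\cP(2\vc_0-\one)$, and $2\vc_0-\one=(1,\ldots,1,2v-1)$. The result is a polynomial in $z$ alone, and its value at $z_i$ is $f(\al_i)$.

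Suppose that all the boxes $\vc_j$ are spanning for $\widehat S$. Then every $h_{\vt}$ exists. The $z_i$ are also distinct, because $\vc_0$ is spanning. So the bound on the failure probability follows from Lemma~\ref{lem:aux}.

\paragraph{Time complexity.}
Consider the ratios of the sides of $2\vc_j$ to those of $\vc_{j'}$. One equals $1$, one equals $4$, and the remaining $r-1$ equal $2$. Hence $|\mathcal T(2\vc_j,\vc_{j'})|=2^{r+1}$. Also $|2\vc_{j'}-\one|\le2^{r+1}v$. So each $R_{j\to j'}$ has size $2^{O(r)}\tO(v)$. Each of the two circuits uses $\ell=\log v$ of them and one univariate stage of size $\tO(v)$. The construction calls Lemma~\ref{lem:one} at most $2^{r+2}\ell$ times, and each call has expected cost $2^{O(r)}\tO(v^2)$.
\end{proof}

\subsection{Underdetermined system}\label{sec:under}

In the formal statements we measure the margin by an integer $k$.

\begin{theorem}\label{thm:under}
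Let $\F$ be a field, and let $d\ge2$, $1\le k\le d$ and $N=d^m$. Let $S\subseteq\F^m$ be a set of $n$ points for which $V_{d-k+1}$ has full row rank. Then there is a linear circuit of size
\[
(Cd/k)^m\,\tO(N)
\]
that maps every $\be\in\F^n$ to a polynomial of individual degree less than $d$ with values $\be$ on $S$. A Las Vegas algorithm builds it in expected time $(Cd/k)^m\,\tO(N^2)$.
\end{theorem}

\begin{proof}
The hypothesis implies $n\le N$. Let $b$ be the power of two with $d\le b<2d$. The box $b\one$ is spanning for $S$ and has volume at most $2^mN$. Repeat the procedure of Proposition~\ref{prop:convert} until it succeeds. In expected time $2^{O(m)}\tO(N^2)$, we obtain a circuit of size $2^{O(m)}\tO(N)$ that maps $\be$ to an interpolant in $\cP(2b\one)\subseteq\cP(4d\one)$.

Now apply Lemma~\ref{lem:reshape} with
\[
\va=4d\one,\qquad \vb=(d-k+1)\one,\qquad \vk=k\one .
\]
The box $\vb$ is spanning by hypothesis, and $\vb+\vk-\one=d\one$. So the output is an interpolant of individual degree less than $d$. There are $\lceil4d/k\rceil^m\le(5d/k)^m$ tile corners. Each contributes $\tO(N)$ gates and one call to Lemma~\ref{lem:one}, of expected cost $2^{O(m)}\tO(N^2)$.
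\end{proof}

\begin{corollary}\label{cor:slack}
Let $d\ge2$ and $0<\varepsilon\le1$, and suppose that $V_d$ has full row rank. There is a linear circuit of size $(C/\varepsilon)^m\tO(N)$ that maps every $\be$ to an interpolant of individual degree less than $(1+\varepsilon)d$. A Las Vegas algorithm builds it in expected time $(C/\varepsilon)^m\tO(N^2)$. Within the same time one can compute polynomials $f_1,\ldots,f_n$ of individual degree less than $(1+\varepsilon)d$ with $f_i(\al_i)=1$ and $f_i(\al_j)=0$ for $j\ne i$.
\end{corollary}

\begin{proof}
Let $k=\lceil\varepsilon d\rceil$ and $D=d+k-1$. Then $k\le d\le D<(1+\varepsilon)d$, so $D/k\le2/\varepsilon$ and $D^m\le2^mN$. Apply Theorem~\ref{thm:under} with $D$ in place of $d$. To obtain the $f_i$, run the circuit on the $n\le N$ unit vectors.
\end{proof}

For $n=N$, fixed $\varepsilon$ and $d=\omega(1)$, this computes a whole family of Lagrange polynomials in time $N^{2+o(1)}$, which is almost linear in its size. No preprocessing is left out of that bound. For comparison, black-box inversion gives the family of degree less than $d$ with exponent about $2.21$ over finite fields~\cite{CK22}.

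\subsection{Multipoint evaluation and its transpose}\label{sec:eval}

\begin{theorem}\label{thm:eval}
Let $\F$ be a field, and let $d\ge2$ and $N=d^m$. For every set $S$ of $n$ points in $\F^m$, the matrices $V_d$ and $V_d^{\top}$ have linear circuits of size
\[
2^{O(m+\sqrt{\log N})}\,\tO(n+N).
\]
A Las Vegas algorithm builds them in expected time $2^{O(m+\sqrt{\log N})}\,\tO(N(n+N))$.
\end{theorem}

\begin{proof}
By transposition, it suffices to treat $V_d$.

We first lower the degree by an inverse Kronecker substitution, as in~\cite{KU11}. Let $\kappa=\lceil\log d\rceil$ and $\nu=\lceil\sqrt{\log N}\rceil$. Split the $\kappa$ binary digits of each exponent into groups of $\nu$, with the last group possibly shorter. For $0\le j<\lceil\kappa/\nu\rceil$, introduce a variable $x_{i,j}$ that stands for $y_i^{2^{j\nu}}$. Relabelling coefficients turns $f\in\cP(d\one)$ into a polynomial $g\in\cP(\vb)$ in the new variables. It satisfies $f(\al)=g(\al')$, where $\al'$ lists the corresponding powers of the coordinates of $\al$. The sides of $\vb$ are powers of two, each at most $2^{\nu}$, and
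\[
N\le v:=|\vb|=2^{m\kappa}\le2^mN .
\]
Since $m\kappa\le2\log N$, the number of new variables is
\[
r=m\lceil\kappa/\nu\rceil\le m+2\sqrt{\log N}.
\]
The total degree of $g$ is less than $L:=r2^{\nu}$.

Fix distinct $\theta_1,\ldots,\theta_L\in\Gamma$. By Lagrange interpolation, there are constants $\eta_s$ such that $p(0)=\sum_s\eta_sp(\theta_s)$ for every univariate $p$ of degree less than $L$. Choose random directions $\vu_1,\ldots,\vu_n\in\Gamma^r$. Restricting $g$ to the line through $\al_i'$ in direction $\vu_i$ gives
\begin{equation}\label{eq:line}
f(\al_i)=g(\al_i')=\sum_{s=1}^{L}\eta_s\,g(\al_i'+\theta_s\vu_i).
\end{equation}
Split $\{1,\ldots,n\}$ into $\lceil n/v\rceil$ groups of size at most $v$. For each group $I$ and each $s$, let $S_{I,s}$ be the list of points $\al_i'+\theta_s\vu_i$ with $i\in I$.

We claim that $\vb$ is spanning for $S_{I,s}$ except with probability $vL/|\Gamma|$. Fix $|I|$ distinct monomials in the box, and form the determinant of their values at $|I|$ indeterminate points. Different permutations contribute different monomials to this determinant, so it is nonzero. Its degree is at most $vL$. As $\theta_s\ne0$, the coordinates of the points of $S_{I,s}$ are independent, and each is uniform on a set of size $|\Gamma|$. The claim follows from the Schwartz--Zippel lemma.

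Apply Proposition~\ref{prop:convert} to every list $S_{I,s}$, and start again with new directions if any call fails. By the claim, a union bound and the choice of $\Gamma$, the expected number of attempts is $O(1)$. The evaluation circuits for these lists, followed by the combinations~\eqref{eq:line}, compute $V_df$.

\paragraph{Time complexity.}
The circuit has size $\lceil n/v\rceil L\cdot2^{O(r)}\tO(v)+O(nL)$. Here $\lceil n/v\rceil v\le n+2^mN$ and $L\,2^{O(r)}=2^{O(m+\sqrt{\log N})}$, which gives the stated size. The calls to Proposition~\ref{prop:convert} have total expected cost $\lceil n/v\rceil L\cdot2^{O(r)}\tO(v^2)$. This, and the cost of computing the $\eta_s$ and the new points, is within the stated time.
\end{proof}

\subsection{Overdetermined system}\label{sec:over}

\begin{theorem}\label{thm:over}
Let $\F$ be a field, and let $d\ge2$, $1\le k\le d$ and $N=d^m$. Let $S\subseteq\F^m$ be a set of $n$ points for which $V_{d+k-1}$ has full column rank. Then some left inverse of $V_d$ has a linear circuit of size at most
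\[
\Sigma=(Cd/k)^m\,2^{O(\sqrt{\log N})}\,\tO(n).
\]
A Las Vegas algorithm builds it in expected time $N\Sigma$. After this preprocessing, given any $\be\in\F^n$, one can find the interpolant of individual degree less than $d$, or report that none exists, deterministically in time $O(\Sigma)$.
\end{theorem}

\begin{proof}
Put $D=d+k-1$. The hypothesis implies $n\ge D^m\ge N$. Let
\[
E=\{\min(jk,d)-1:1\le j\le\lceil d/k\rceil\}.
\]
Every $\ve\in[d\one]$ can be written as $\vt-\vq$ with $\vt\in E^m$ and $\vq\in[k\one]$. Indeed, in coordinate $i$ we may take the element of $E$ given by $j=\lfloor e_i/k\rfloor+1$.

The matrix $V_D^{\top}$ is surjective. So for each $\vt\in E^m$, Lemma~\ref{lem:one} finds $\vw_{\vt}\in\F^n$ such that $V_D^{\top}\vw_{\vt}$ is the unit vector indexed by $\vt$. This means that for every $g\in\cP(D\one)$, the sum $\sum_iw_{\vt,i}\,g(\al_i)$ is the coefficient of $\vy^{\vt}$ in $g$.

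Let $f=\sum_{\ve}f_{\ve}\vy^{\ve}\in\cP(d\one)$ have values $\be$ on $S$. For $\vq\in[k\one]$, the polynomial $\vy^{\vq}f$ lies in $\cP(D\one)$. Therefore, whenever $\vt-\vq\in[d\one]$,
\begin{equation}\label{eq:dual}
f_{\vt-\vq}=\sum_{i=1}^{n}(w_{\vt,i}\beta_i)\,\al_i^{\vq}.
\end{equation}
Since $k\le d$, the right-hand side is the entry indexed by $\vq$ of $V_d^{\top}(w_{\vt,i}\beta_i)_{i\le n}$. For each $\vt$, our circuit scales $\be$ by $\vw_{\vt}$, applies the circuit for $V_d^{\top}$ from Theorem~\ref{thm:eval}, and reads off a tile of coefficients by~\eqref{eq:dual}. It maps $V_df$ to $f$, so it computes a left inverse.

Given an arbitrary $\be$, we run this circuit, evaluate the result on $S$ by Theorem~\ref{thm:eval}, and compare with $\be$. The comparison succeeds exactly when an interpolant exists.

\paragraph{Time complexity.}
There are $\lceil d/k\rceil^m\le(2d/k)^m$ choices of $\vt$. Each contributes $n$ scalings and one copy of the circuit for $V_d^{\top}$. The preprocessing consists of Theorem~\ref{thm:eval} and one call to Lemma~\ref{lem:one} for each $\vt$. As $D^m\le2^mN$, such a call has expected cost $2^{O(m)}\tO(nN)$.
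\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $k=\lceil\varepsilon d\rceil$. Condition (U) says that the cube of side $\lceil(1-\varepsilon)d\rceil=d-\lfloor\varepsilon d\rfloor\le d-k+1$ is spanning, so Theorem~\ref{thm:under} applies. Condition (O) implies that $V_{d+k-1}$ is injective, since $d+k-1<(1+\varepsilon)d$, so Theorem~\ref{thm:over} applies. In both cases
\[
(Cd/k)^m\le(C/\varepsilon)^m=N^{\log(C/\varepsilon)/\log d}=N^{o(1)},
\]
and $2^{O(\sqrt{\log N})}=N^{o(1)}$ as well.
\end{proof}

\begin{remark}[Random points]
Suppose that the points are drawn at random from $\Gamma^m$. By the determinant argument in Theorem~\ref{thm:eval}, the hypothesis of Theorem~\ref{thm:under} holds with high probability when $n\le(d-k+1)^m$. That of Theorem~\ref{thm:over} holds with high probability when $n\ge(d+k-1)^m$. If $d=\omega(1)$ and $m=d^{o(1)}$, we may take $k=\lceil d/(m\log d)\rceil$. Our almost-linear bound then covers every $n$ outside a window $(1\pm o(1))N$.
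\end{remark}

\begin{remark}[The rank hypothesis]
A spare factor in the degree, without a rank hypothesis, does not remove the difficulty of the square case. Let $S\subseteq\F^m$ admit unique interpolation in total degree at most $e$, and let $f$ be the interpolant of $\be$. Take any $D\ge2e+1$ and a set $\Theta$ of $(m+1)D$ nonzero field elements. Prescribe the value $\theta^e\beta_i$ at the point $(\theta,\theta\al_i)\in\F^{m+1}$, for every $\theta\in\Theta$ and every $i$. The degree-$e$ homogenization of $f$ attains these values.

Let $F$ be \emph{any} interpolant of individual degree less than $D$. Then $F(\theta,\theta\al_i)=\theta^e\beta_i$ holds identically in $\theta$, since both sides have degree less than $|\Theta|$. Hence the homogeneous part $F_e$ of degree $e$ satisfies $F_e(1,\vy)=f$. So for fixed $m$ and $D=O(e)$, almost-linear circuits on all such point sets would give circuits of size $|S|^{1+1/m+o(1)}$ for square total-degree interpolation in $m$ variables. For large $m$, we do not know whether such circuits exist.
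\end{remark}

\end{document}
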